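# Total variation bounds for quasi-periodic functions with applications to recourse models driven by one random factor

Claude

*Autonomous unpublished manuscript*

**Abstract** Total variation error bounds for convex approximations of mixed-integer recourse models assume that the right-hand side has a joint density. We show that a single random factor is usually enough. Consider a model with $m\ge2$ rows, an integer recourse matrix, a finite second-stage value function, and right-hand side $\xi a$, where $a\in\mathbb R^m$ is fixed and $\xi$ is a scalar random variable with density $f$ and finite mean. For all $a$ outside a set of Hausdorff dimension at most $m-1/(m+1)$, the uniform error of the shifted LP-relaxation approximation is at most a constant times the total variation of $f$. The constant depends on the model and on $a$. A pure integer model attains this dimension, even if arbitrary convex approximations are allowed. For totally unimodular models we obtain an explicit constant for every $a$ outside finitely many hyperplanes. For general pure integer models we bound the error in terms of the Diophantine type of $a$, with an exponent that cannot be improved for $m=2$.

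**Keywords** Quasi-periodic functions · Total variation · Stochastic programming · Mixed-integer recourse · Convex approximations · Factor models

**Mathematics Subject Classification** 90C15 · 90C11 · 11K38

## 1 Introduction

Let $\psi:\mathbb R^m\to\mathbb R$ be periodic in each variable, with mean value $\nu$. Fix $a\in\mathbb R^m$, and let $\xi$ be a scalar random variable with probability density function (pdf) $f$. We ask how far $\mathbb E_f[\psi(s+\xi a)]$ can be from $\nu$ when the total variation $|\Delta|f$ is small. The function $t\mapsto\psi(s+ta)$ is in general only quasi-periodic, and the answer depends on the arithmetic of $a$.

For $m=1$, Romeijnders, van der Vlerk and Klein Haneveld [12] bound this difference by a multiple of $|\Delta|f$. Applying their bound one coordinate at a time, they show that a totally unimodular (TU) integer recourse function is close to a convex function, the shifted LP-relaxation approximation. This improves on [11]. General mixed-integer models are treated in [10], and random costs in [15]. These error bounds involve the total variation of each component of the right-hand side $\omega$, *conditional on all the others*. The recent residual-based bounds of Kryeziu [8] also assume a joint density. Simple integer recourse is an exception, because it separates into one-dimensional problems; there, [16] even dispenses with densities.

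In applications the components of $\omega$ often respond to a common factor, such as temperature or market size. If $\omega=\xi a$, there is no joint density. If independent normal noise of fixed size is added to a normal factor that affects all rows, the conditional variances stay bounded, however large the variance of the factor. Does a model with $m$ rows really need $m$ sources of randomness to become nearly convex? To our knowledge this question has not been studied.

We show that one source typically suffices, with the same rate $O(|\Delta|f)$. For models with an integer recourse matrix and a finite second-stage value function, our results are as follows.

- For TU models the rate holds, with an explicit constant, for every $a$ outside finitely many hyperplanes (Theorem 2).
- For mixed-integer models it holds outside a set of Hausdorff dimension at most $m-1/(m+1)$. If the costs are rational, it holds for every algebraic $a$ with rationally independent components (Theorem 4).
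- For pure integer models it holds on a dense set of rational vectors, and we give rates for vectors of any finite Diophantine type (Theorem 5).
- The dimension bound is sharp, and so are the exponents of these rates for $m=2$ (Theorem 6).

Moreover, for $a$ outside finitely many hyperplanes, the shifted LP-relaxation is worst-case optimal among all convex approximations up to a constant factor, provided that the periodic parts of the value function are not all almost everywhere constant (Theorem 3).

The role of arithmetic is already visible when two demands are served in batches of two units, so that the second-stage cost is $2\lceil(\lceil s_1\rceil^++\lceil s_2\rceil^+)/2\rceil$. The error is $O(|\Delta|f)$ for $a=(1,\sqrt2)$ and for $a=(1,2)$. For $a=(1,1)$ the distance to the convex functions need not vanish. For suitable irrational slopes it vanishes arbitrarily slowly.

Our analytic tools come from the theory of uniform distribution; see [5] for Fourier truncation and dyadic summation. The closest results there concern the time that a linear flow on the torus spends in a polytope. The deviation of this time from its mean is bounded for almost every direction in the plane (Grepstad and Larcher [7]; see also Beck [1]). Borda [3] proves this in every dimension for algebraic directions that have rationally independent components and are transversal to the facets. Proposition 2 below is a variant of his theorem for piecewise affine functions, and like it rests on the work of Schmidt. These papers do not consider recourse models.

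Section 1.1 introduces the worst-case quantity that we study. Section 2 bounds it for piecewise affine functions, and Sect. 3 evaluates the bounds under arithmetic conditions on $a$. Section 4 contains the results on recourse models, and Sect. 5 concludes.

### 1.1 Properties of $M(\psi,a,B)$

Throughout, $m\ge2$, $|\cdot|$ is the maximum norm, $\mathbf 1$ is the all-one vector, and $\chi(x):=\exp(2\pi\mathrm ix)$. The positive constants $c$ and $C$ may change from line to line.

Let $\mathcal F$ be the set of pdf on $\mathbb R$ with bounded variation and finite mean. Every $f\in\mathcal F$ vanishes at infinity. Hence, for every interval $I$,

$$\sup f\le\tfrac12|\Delta|f,\qquad |\Delta|(f1_I)\le|\Delta|f. \tag{1}$$

If $U$ is bounded and Lipschitz, and $g$ is integrable and of bounded variation, then integration by parts gives

$$\Big|\int U'(t)g(t)\,dt\Big|\le\|U\|_\infty|\Delta|g. \tag{2}$$

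In particular, $|\mathbb E_f[\chi(\theta\xi)]|\le\min\{1,|\Delta|f/(2\pi|\theta|)\}$. Such minima equal $1$ if the denominator is zero.

We say that a bounded Borel function $\psi$ has period $p\in\mathbb N$ if it is invariant under $p\mathbb Z^m$. Its Fourier coefficients are

$$\hat\psi(k):=p^{-m}\int_{[0,p]^m}\psi(x)\chi(-k\cdot x/p)\,dx,\qquad k\in\mathbb Z^m .$$

Its mean is $\nu:=\hat\psi(0)$, and its *spectrum* is the set of $k\ne0$ with $\hat\psi(k)\neq0$. For $B>0$, define

$$M(\psi,a,B):=\sup\Big\{\big|\mathbb E_f[\psi(s+\xi a)]-\nu\big|:\ s\in\mathbb R^m,\ f\in\mathcal F,\ |\Delta|f\le B\Big\}.$$

**Lemma 1** *Let $\psi$ be a bounded Borel function with period $p$, and let $a\in\mathbb R^m$ and $B>0$.*

(i) *For every $s\in\mathbb R^m$, every interval $I$, and every $f\in\mathcal F$ with $|\Delta|f\le B$,*
$$\Big|\int_I(\psi(s+ta)-\nu)f(t)\,dt\Big|\le4M(\psi,a,B).$$

(ii) *For every $k\ne0$,*
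$$M(\psi,a,B)\ge\frac{|\hat\psi(k)|}{6\pi}\min\Big\{1,\frac{pB}{|k\cdot a|}\Big\}.$$

The proof is in the Appendix.

## 2 Piecewise affine periodic functions

The periodic functions that arise in recourse models may be discontinuous, but they have a polyhedral structure.

**Definition 1** A bounded Borel function $\psi$ with period $p$ is *piecewise affine* if $[0,p]^m$ can be subdivided into finitely many full-dimensional polytopes, called pieces, such that $\psi$ is affine on the interior of each. Given such a subdivision, a vector $a$ is *regular* for $\psi$ if it is not parallel to any facet of any piece.

We first bound the Fourier coefficients of such functions. For $y\in\mathbb R^m$, write
$$r(y):=\prod_{i=1}^m\max\{1,|y_i|\}.$$

**Lemma 2** *Let $\psi$ be periodic and piecewise affine. There are a constant $C$ and a finite set $\mathcal G$ of nonsingular $m\times m$ matrices such that*
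$$|\hat\psi(k)|\le C\sum_{G\in\mathcal G}\frac1{r(Gk)},\qquad k\in\mathbb Z^m.$$
*If the pieces have rational vertices, the matrices can be chosen integer.*

*Proof* Let $J(y_0,\dots,y_n)$ be the integral of $\exp(\mathrm i\sum_l t_ly_l)$ over $\{t\ge0:\sum_{l=0}^nt_l=1\}$ with respect to $dt_1\cdots dt_n$. This function is symmetric and bounded by $1$. By the Hermite–Genocchi formula for divided differences,
$$J(y_0,\dots,y_n)=\frac{J(y_1,\dots,y_n)-J(y_0,\dots,y_{n-1})}{\mathrm i(y_n-y_0)}\qquad(y_n\neq y_0).$$
For $y_0\le\dots\le y_n$ we claim that
$$|J(y_0,\dots,y_n)|\le2^n\prod_{l=1}^n\max\{1,y_l-y_{l-1}\}^{-1}. \tag{3}$$
This is trivial if $y_n-y_0\le1$. Otherwise it follows by induction from the recursion, since $y_n-y_0\ge\max\{1,y_1-y_0,y_n-y_{n-1}\}$.

Triangulate the pieces without adding vertices. On a simplex with vertices $x^0,\dots,x^m$, the function $\psi$ is a linear combination of the barycentric coordinates $t_j$. The contribution of $t_j$ to $\hat\psi(k)$ is a constant times $J(y_0,\dots,y_m,y_j)$, where $y_l=-2\pi k\cdot x^l/p$.

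Sort the arguments and apply (3). The repeated argument gives a factor $1$. The other gaps are the absolute values of the components of $(2\pi/p)Gk$, where the rows of $G$ are the differences of consecutive vertices in some ordering. There are finitely many such $G$, and they are nonsingular. Finally, multiplying $G$ by a positive number changes $r(Gk)$ by a bounded factor, so denominators can be cleared. □

**Lemma 3** *Let $\psi$ be piecewise affine with period $p$, and let $a$ be regular for $\psi$. For all $H\in\mathbb N$ and $B>0$,*
$$M(\psi,a,B)\le\frac{C(1+B)}{\sqrt H}+\sum_{0<|k|\le H}|\hat\psi(k)|\min\Big\{1,\frac{pB}{2\pi|k\cdot a|}\Big\}.$$
*The constant $C$ depends on $\psi$ and $a$, and is uniform on compact sets of regular vectors.*

*Proof* Let $\psi_H$ be the convolution of $\psi$ with the product Fejér kernel of degree $H$. It is a trigonometric polynomial with mean $\nu$ and frequencies $|k|\le H$, and $|\hat\psi_H(k)|\le|\hat\psi(k)|$. By (2), $M(\psi_H,a,B)$ is at most the displayed sum.

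Put $\delta=H^{-1/2}$. The kernel is a pdf on the torus, with mass at most $C/(H\delta)=C\delta$ outside the $\delta$-ball. Thus $|\psi-\psi_H|\le C\delta$ at every point farther than $\delta$ from the facets of the pieces and their periodic translates. Elsewhere, $|\psi-\psi_H|\le2\|\psi\|_\infty$.

Each segment $\{s+ta:n\le t\le n+1\}$ comes within distance $1$ of a bounded number of these facets. By regularity, it is within $\delta$ of any one of them for a set of $t$ of length at most $C\delta$. Hence $s+\xi a$ is within $\delta$ of a facet with probability at most
$$C\delta\sum_{n\in\mathbb Z}\sup_{[n,n+1]}f\le C\delta(1+|\Delta|f).$$
It follows that $\mathbb E_f|(\psi-\psi_H)(s+\xi a)|\le C(1+B)\delta$. □

Define
$$S(\psi,a):=\sum_{k}\frac{|\hat\psi(k)|}{|k\cdot a|}\in[0,\infty],$$
where $k$ runs over the spectrum of $\psi$.

**Theorem 1** *Let $\psi$ be piecewise affine with period $p$, and let $a$ be regular for $\psi$.*

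(i) *If no $k$ in the spectrum satisfies $k\cdot a=0$, then $M(\psi,a,B)\to0$ as $B\downarrow0$. Otherwise, $\inf_BM(\psi,a,B)>0$.*

(ii) *For all $B>0$, we have $M(\psi,a,B)\le\frac p{2\pi}S(\psi,a)B$.*

(iii) *If $a$ is rational and the first case of (i) applies, then $M(\psi,a,B)\le CB$ for all $B>0$.*

*Proof* For the first part of (i), let $B\downarrow0$ and then $H\to\infty$ in Lemma 3. The second part is Lemma 1(ii). For (ii), let $H\to\infty$ in Lemma 3.

In (iii), the function $t\mapsto\psi(s+ta)$ has a period $T$ that does not depend on $s$. Applying (i) to the uniform densities on $[0,nT]$ shows that its mean is $\nu$. So $\psi(s+ta)-\nu$ has a primitive bounded by $2T\|\psi\|_\infty$, and (2) applies. This last step is the one-dimensional situation of [12]. □

## 3 Arithmetic conditions on the direction

The denominators $k\cdot a$ can be arbitrarily small. We show that the decay in Lemma 2 usually compensates for them.

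### 3.1 Typical directions

**Proposition 1** *Let $\psi$ be periodic and piecewise affine.*

(i) *The set $\{a:S(\psi,a)=\infty\}$ has Hausdorff dimension at most $m-1/(m+1)$.*

(ii) *If $a$ is uniformly distributed on $[-1,1]^m$, then $\mathbb P\{S(\psi,a)>t\}\le C/t$ for all $t>0$.*

*Proof* Write $S=\sum_kb_kX_k$, with $b_k=|\hat\psi(k)|/|k|$ and $X_k=|k|/|k\cdot a|$. For $G\in\mathcal G$ and $k\ne0$ we have $|k|\ge c\,r(Gk)^{1/m}$. The lattice $G\mathbb Z^m$ has boundedly many points in each unit cube, so $\sum_kr(Gk)^{-\theta}<\infty$ for $\theta>1$. Lemma 2 therefore gives
$$\sum_kb_k^\beta<\infty\qquad\text{for every }\beta>\frac m{m+1}. \tag{4}$$

(i) Suppose that the Borel set $\{S=\infty\}$ has dimension greater than $m-1+\beta'$, where $m/(m+1)<\beta<\beta'<1$. By Frostman's lemma [9], it carries a compactly supported probability measure $\mu$ that gives mass at most $C\delta^{m-1+\beta'}$ to every ball of radius $\delta$.

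For $\delta\le1$, the part of the support in the slab $\{X_k\ge1/\delta\}$ is covered by $C\delta^{1-m}$ such balls. Hence $\mu\{X_k\ge1/\delta\}\le C\delta^{\beta'}$, and $\int X_k^\beta\,d\mu\le C$ uniformly in $k$. Since $S^\beta\le\sum_kb_k^\beta X_k^\beta$, it follows from (4) that $\int S^\beta d\mu<\infty$, a contradiction.

(ii) We use the truncation argument of Stein and Weiss [14]. Normalize so that $\sum_kb_k=1$. Conditioning on all components of $a$ except one at which $|k_i|$ is largest gives $\mathbb P\{X_k>x\}\le1/x$.

If $S>2t$, then either $X_k>t/b_k$ for some $k$, or $\sum_kb_kX_k1_{\{t<X_k\le t/b_k\}}>t$. The first event has probability at most $1/t$. By Markov's inequality, the second has probability at most $t^{-1}\sum_kb_k(1+\log(1/b_k))$. This series converges by (4). □

### 3.2 Diophantine directions

**Definition 2** A vector $a$ has *type* $\tau>0$ if there is $c>0$ such that $|k\cdot a|\ge c\,r(k)^{-\tau}$ for all $k\in\mathbb Z^m\setminus\{0\}$. For arbitrary $a$ and $B>0$, put
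$$\varepsilon(a,B):=\sup_{k\ne0}\frac1{r(k)}\min\Big\{1,\frac B{|k\cdot a|}\Big\}.$$

Thus $\varepsilon(a,B)$ is small unless $a$ nearly satisfies a short integer relation.

**Lemma 4** (i) *If $a$ has type $\tau<1$, then $\sum_{k\ne0}(r(k)|k\cdot a|)^{-1}<\infty$.*

(ii) *There is $C$, depending only on $m$, such that for all $a\in\mathbb R^m$, $B>0$ and $H\in\mathbb N$,*
$$\sum_{0<|k|\le H}\frac1{r(k)}\min\Big\{1,\frac B{|k\cdot a|}\Big\}\le C\varepsilon(a,B)\log^{m+1}(2H).$$

*Proof* For $n\in\{1,2,\dots\}^m$, consider the block of all $k\ne0$ with $2^{n_i-1}\le\max\{1,|k_i|\}<2^{n_i}$ for every $i$. These blocks partition $\mathbb Z^m\setminus\{0\}$. Put $V=2^{n_1+\dots+n_m}$. On the block we have $r(k)\ge2^{-m}V$. The block and the origin lie in the box $\prod_i\{-2^{n_i},\dots,2^{n_i}-1\}$, which has $2^mV$ points.

We use the following observation. If at most $N$ real numbers have absolute value at least $\delta$ and are at least $\delta$ apart, then their absolute reciprocals sum to at most $2\delta^{-1}(1+\log N)$.

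(i) A difference $k$ of two points of the box has $r(k)\le2^mV$. So the observation applies to the values $k\cdot a$ on the block, with $\delta=c(2^mV)^{-\tau}$. The block contributes at most $CV^{\tau-1}\log V$, which is summable over $n$.

(ii) Write $\varepsilon=\varepsilon(a,B)$. Since $\sum_{|k|\le H}1/r(k)\le C\log^m(2H)$, we may assume that $\varepsilon\le1/2$. Let $N$ be the largest power of two not exceeding $\min\{2^mV,1/(2\varepsilon)\}$. Split the box into $2^mV/N$ boxes of $N$ points each.

A nonzero difference $k$ within one of the small boxes has $r(k)\le N$. Hence $\min\{1,B/|k\cdot a|\}\le\varepsilon N\le1/2$, that is, $|k\cdot a|\ge\delta:=B/(\varepsilon N)$. By the observation, the points of the block with $|k\cdot a|\ge\delta$ contribute at most
$$\frac{2^mV}N\cdot\frac{2^m}V\cdot\frac{2B}\delta(1+\log N)\le C\varepsilon\log V.$$

Each small box has at most two other points. If $N=2^mV$, there is only one small box, and these points contribute at most $2\varepsilon$. Otherwise $N>1/(4\varepsilon)$, and together they contribute at most $2\cdot4^m/N\le C\varepsilon$.

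Finally, at most $C\log^m(2H)$ blocks meet $\{|k|\le H\}$, and each of them has $V\le(2H)^m$. □

For algebraic vectors we use a theorem of Schmidt [13]. If $1,\alpha_1,\dots,\alpha_n$ are real algebraic numbers that are linearly independent over $\mathbb Q$, and $\delta>0$, then only finitely many tuples of nonzero integers $k_1,\dots,k_n$ satisfy
$$\operatorname{dist}(k_1\alpha_1+\dots+k_n\alpha_n,\mathbb Z)<|k_1\cdots k_n|^{-1-\delta}.$$

**Proposition 2** *Let the components of $a$ be algebraic and linearly independent over $\mathbb Q$. Then $a$ has type $\tau$ for some $\tau<1$. Moreover, $S(\psi,a)<\infty$ for every periodic piecewise affine $\psi$ whose pieces have rational vertices.*

*Proof* Given $k\ne0$, choose $i$ with $|k_i|=|k|$. Apply Schmidt's theorem to the numbers $a_l/a_i$ with $l\ne i$ and $k_l\neq0$, if there are any. There are finitely many such index sets, and the exceptions can be absorbed in the constant. Hence
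$$|k\cdot a|\ge c\,(r(k)/|k|)^{-1-\delta}\ge c\,r(k)^{-(1+\delta)(m-1)/m}.$$
This proves the first claim.

If $G$ is a nonsingular integer matrix, then $a'=G^{-\top}a$ satisfies the same hypotheses as $a$, and $k\cdot a=Gk\cdot a'$. The second claim now follows from Lemmas 2 and 4(i). □

## 4 Approximations of recourse models with one random factor

In a two-stage recourse model, the expected second-stage cost of the tender variables $z\in\mathbb R^m$ is
$$Q(z)=\mathbb E[v(\omega-z)],\qquad v(s)=\min\{qy:Wy\ge s,\ y\in\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}\}.$$
The model is *pure integer* if $n_3=0$. It is *TU* if, in addition, $W$ is totally unimodular. We assume throughout that

- (A1) $W$ is an integer matrix;
- (A2) $v(s)$ is finite for all $s\in\mathbb R^m$;
- (A3) $\omega=\xi a$, where $\xi$ has pdf $f\in\mathcal F$.

Remark 1 below relaxes (A3).

### 4.1 Dual representation and Gomory functions

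By (A1) and (A2), $\Lambda:=\{\lambda\ge0:\lambda W\le q\}$ is a nonempty polytope. Let $\lambda^1,\dots,\lambda^K$ be its vertices. The LP-relaxation of $v$ is $h(s):=\max_j\lambda^js$.

We call the difference of two adjacent vertices an *edge vector*. By (A1), every edge vector is a multiple of an integer vector. For $R\ge0$, put
$$N_j(R):=\{s:(\lambda^j-\lambda^i)s\ge R\ \text{ for all }\lambda^i\text{ adjacent to }\lambda^j\}.$$
Thus $N_j(0)$ is the cone on which $h(s)=\lambda^js$.

The next lemma is a form of the asymptotic periodicity established in [10], which goes back to Gomory [6]. We include a proof because we also need the polyhedral structure.

**Lemma 5** *There are $R>0$ and piecewise affine functions $\psi_1,\dots,\psi_K$, with a common period $p$, such that*
$$v(s)=\lambda^js+\psi_j(s),\qquad s\in N_j(R). \tag{5}$$
*If $q$ is rational, the pieces can be chosen with rational vertices. Moreover, $v-h$ is bounded.*

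*Proof* Add continuous surplus variables, so that the constraints read $Wy=s$, with columns $w_l$. Let $p$ be a positive common multiple of the nonzero $m\times m$ minors of this matrix. Fix $j$, put $\bar q=q-\lambda^jW\ge0$, and let $Z=\{l:\bar q_l=0\}$. The columns $w_l$, $l\in Z$, generate the cone $N_j(0)$ and contain a basis.

Let $\psi_j(s)$ be the infimum of $\bar qy$ subject to $Wy=s$, the integrality constraints, and $y_l\ge0$ for $l\notin Z$ only. Then $0\le\psi_j(s)\le v(s)-\lambda^js$. The function $\psi_j$ is invariant under integer combinations of the $w_l$, $l\in Z$. By Cramer's rule these include $p\mathbb Z^m$.

Fix a basis in $Z$. We can reduce all nonbasic variables modulo $p$ and compensate by integer changes of the basic variables, without increasing $\bar qy$. Hence $\psi_j$ is bounded, and for $s$ in a bounded set we may impose $|y|\le L$ for some integer $L$. In particular, the infimum is attained.

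On $[0,p]^m$, the function $\psi_j$ is therefore the minimum of finitely many LP value functions, one for each value of the integer variables. Each is polyhedral on a polytope and $+\infty$ elsewhere. So $\psi_j$ is piecewise affine, with rational pieces if $q$ is rational.

Now choose $L$ for the bounded set $\sum_{l\in Z}[0,1]w_l$, and put $t=L\sum_{l\in Z}w_l$. Every $s\in t+N_j(0)$ can be written as $s'+\sum_{l\in Z}n_lw_l$, with $s'$ in this bounded set and integers $n_l\ge L$. Adding the $n_l$ to an optimal solution for $\psi_j(s')$ with $|y|\le L$ gives a nonnegative solution for $s$ with the same reduced cost. Thus (5) holds on $t+N_j(0)$, which contains $N_j(R)$ for large $R$.

Finally, for $s\in N_j(0)$, subadditivity gives $h(s)\le v(s)\le v(s+t)+v(-t)\le h(s)+C$. □

We call the $\psi_j$ the *Gomory functions*, and write $\nu_j$ for their means. The shifted LP-relaxation approximation of [10, 12] is the convex function
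$$\hat Q(z):=\mathbb E[\hat v(\omega-z)],\qquad\hat v(s):=\max_j\{\lambda^js+\nu_j\}.$$
For TU models, $v(s)=h(\lceil s\rceil)$ and $\hat v(s)=h(s+\frac12\mathbf 1)$.

**Definition 3** The worst-case errors of $\hat Q$ and of the best convex approximation are
$$\mathcal E(a,B):=\sup_f\|Q-\hat Q\|_\infty,\qquad\mathcal E^*(a,B):=\sup_f\ \inf_{\bar Q\text{ convex}}\|Q-\bar Q\|_\infty,$$
where $f\in\mathcal F$ and $|\Delta|f\le B$. The vector $a$ is *transversal* if $d\cdot a\ne0$ for every edge vector $d$. It is *regular* if, in addition, it is regular for every $\psi_j$.

The vectors that are not regular lie in finitely many hyperplanes. These are rational if $q$ is rational. Since $v-\hat v$ is bounded, so is $\mathcal E$. Hence a bound $\mathcal E(a,B)=O(B)$ as $B\downarrow0$ extends to all $B>0$.

*Remark 1* Suppose that $\omega=\eta+\xi a$, where $\eta$ and $\xi$ are integrable and $\xi$ has conditional pdf $f(\cdot|\eta)\in\mathcal F$. Our bounds are uniform in $z$, so we may condition on $\eta$. Thus, if $\mathcal E(a,B)\le CB$ for all $B$, then
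$$\|Q-\hat Q\|_\infty\le C\,\mathbb E_\eta\big[|\Delta|f(\cdot|\eta)\big].$$
For example, if $\omega$ is normal with covariance matrix $\sigma^2aa^\top+\Sigma_0$, the error is at most $C\sqrt{2/\pi}/\sigma$ for every positive semidefinite $\Sigma_0$.

### 4.2 Totally unimodular integer recourse models

The argument in [12] uses that the $i$th optimal dual variable is monotone in the $i$th coordinate. Along a general direction the dual variables are not monotone. We use the following inequality instead.

**Lemma 6** *If $(d\cdot y)(d\cdot y')\ge0$ for every edge vector $d$, then*
$$h(x+y)+h(x+y')\le h(x)+h(x+y+y'),\qquad x\in\mathbb R^m.$$

*Proof* For almost every $x$, the segment from $x$ to $x+y'$ avoids the normal cones of all faces of $\Lambda$ of dimension at least two, and its endpoints have unique maximizing vertices. Along the segment, the maximizing vertex then changes by edge vectors $d$ with $d\cdot y'>0$. These satisfy $d\cdot y\ge0$. So the Lipschitz function $h(\cdot+y')-h$ has a nonnegative derivative in direction $y$ almost everywhere. It is therefore nondecreasing in that direction. □

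For transversal $a$ with nonzero components, let $\gamma$ be the maximum of $\|d\|_1/|d\cdot a|$ over all edge vectors and coordinate unit vectors $d$. With $\lambda_i^*:=\max_j\lambda^j_i$, define
$$\Gamma(a):=\frac1{16}\sum_{i=1}^m\frac{\lambda_i^*}{|a_i|}+\frac5{32}\gamma^2\big(h(a)+h(-a)\big).$$

**Proposition 3** *Let $a$ be transversal with nonzero components. For all $s,s'\in\mathbb R^m$ and $f\in\mathcal F$,*
$$\Big|\mathbb E_f\big[h(\lceil s+\xi a\rceil+s')-h(s+\xi a+\tfrac12\mathbf 1+s')\big]\Big|\le\Gamma(a)|\Delta|f.$$

*Proof* Put $w=h(a)+h(-a)$, and
$$x(t)=s+ta+\tfrac12\mathbf 1+s',\qquad u(t)=\lceil s+ta\rceil-s-ta-\tfrac12\mathbf 1.$$
We must bound $\int(h(x+u)-h(x))f\,dt$.

By continuity in $s'$, we may assume that the line $x(\cdot)$ avoids the normal cones of faces of dimension at least two. The maximizing vertex $\lambda(t)$ at $x(t)$ then changes by edge vectors $d$ with $d\cdot a>0$, and these numbers sum to $w$. Hence $\sum_i|\Delta|\lambda_i\le\gamma w$.

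The sawtooth function $u_i$ has a primitive bounded by $1/(16|a_i|)$. By (1), $|\Delta|(\lambda_if)\le(\lambda_i^*+\frac12|\Delta|\lambda_i)|\Delta|f$. Using (2) and $1/|a_i|\le\gamma$, we obtain
$$\Big|\int\lambda(t)u(t)f(t)\,dt\Big|\le\Big(\frac1{16}\sum_i\frac{\lambda_i^*}{|a_i|}+\frac{\gamma^2w}{32}\Big)|\Delta|f. \tag{6}$$

For the remainder, put $\theta=\gamma/2$. Every edge vector satisfies $|d\cdot u|\le\frac12\|d\|_1\le\theta|d\cdot a|$. So Lemma 6 applies at the point $x-\theta a$, with $y=\theta a+u$ and $y'=\theta a-u$. Together with the convexity of $h$, it gives
$$\begin{aligned}0\le h(x+u)-h(x)-\lambda u&\le h(x+u)+h(x-u)-2h(x)\\&\le h(x+\theta a)+h(x-\theta a)-2h(x).\end{aligned}$$
The last expression is a second difference of the convex function $t\mapsto h(x(t))$, whose slope increases by $w$ in total. Its integral over $t$ is therefore $\theta^2w$. By (1), the remainder contributes at most $\gamma^2w|\Delta|f/8$. Adding (6) completes the proof. □

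Taking $s=-z$ and $s'=0$ gives the result for TU models.

**Theorem 2** *Consider a TU model, and let $a$ be transversal with nonzero components. Then, for every $f\in\mathcal F$,*
$$\|Q-\hat Q\|_\infty\le\Gamma(a)\,|\Delta|f.$$

The constant does not involve the number of vertices of $\Lambda$. We have $h(a)+h(-a)\le\sum_i\lambda_i^*|a_i|$. Moreover, the edge vectors of a TU model are multiples of vectors in $\{0,\pm1\}^m$. So $\gamma\le m/\delta$ whenever the subset sums of $a_1,\dots,a_m$ are at least $\delta$ apart.

*Remark 2* The link between rounding and discretization found in [12] persists. For continuous recourse, their mid-point approximation with mesh $\rho>0$ replaces $\omega$ by $\rho(\lceil\omega/\rho\rceil-\frac12\mathbf 1)$. For $a$ as in Proposition 3, applying that result to $\xi/\rho$ bounds the uniform error by $\rho^2\Gamma(a)|\Delta|f$.

*Example 1* Transversality cannot be dropped. Consider the TU model
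$$v(s)=\min\{y_1+y_2:y_1\ge s_1,\ y_2\ge s_2,\ y_1+y_2\ge s_3,\ y\in\mathbb Z_+^2\}.$$
The vector $a=(1,1,2)$ is orthogonal to the edge vector $(1,1,-1)$. Let $\xi$ be uniform on $[0,n]$, $n\in\mathbb N$, and let $z(t)=-(t,0,t+\frac12)$ for $t\ge0$. Then
$$Q(z(t))=\mathbb E\big[\max\{\lceil\xi+t\rceil+\lceil\xi\rceil,\ \lceil2\xi+t+\tfrac12\rceil\}\big].$$
This equals $n+t+\frac54$ at $t=1$, and $n+t+1$ at $t=\frac12$ and $t=\frac32$. Hence every convex function is at distance at least $1/8$ from $Q$, although $|\Delta|f=2/n$.

### 4.3 Mixed-integer recourse models

For general models, both worst-case errors are controlled by $M(a,B):=\max_jM(\psi_j,a,B)$.

**Theorem 3** *For every $a$ and $B>0$,*
$$\tfrac12M(a,B)\le\mathcal E^*(a,B)\le\mathcal E(a,B). \tag{7}$$
*There is $C$, depending only on the model, such that for every transversal $a$,*
$$\mathcal E(a,B)\le4K\,M(a,B)+CB\sum_d\frac1{|d\cdot a|}, \tag{8}$$
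*where $d$ runs over the edge vectors. If $a$ is transversal and some $\psi_j$ is not almost everywhere constant, then there are $c_a,C_a>0$ with*
$$c_aB\le\mathcal E^*(a,B)\le\mathcal E(a,B)\le C_a\mathcal E^*(a,B),\qquad0<B\le1.$$

*Proof* Let $\bar Q$ be convex with $\|Q-\bar Q\|_\infty\le\delta$. Fix $j$, and choose $u\in p\mathbb Z^m$ in the interior of $N_j(0)$. By Lemma 5, the quantity $v(x+nu)-\lambda^j(x+nu)$ tends to $\psi_j(x)$ as the integer $n$ tends to infinity. It lies between $0$ and $C+h(x)-\lambda^jx$. By dominated convergence,
$$Q(-s-nu)-\lambda^j(s+nu+\mathbb E[\xi]a)\ \longrightarrow\ g(s):=\mathbb E_f[\psi_j(s+\xi a)].$$

Replace $Q$ by $\bar Q$ on the left and take the limit superior. This gives a convex function of $s$ within $\delta$ of $g$. It is bounded on $\mathbb R^m$, hence constant. Since $g$ is periodic with mean $\nu_j$, we conclude that $\|g-\nu_j\|_\infty\le2\delta$. This proves the first inequality in (7). The second holds because $\hat Q$ is convex.

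For (8), note that each $\lambda^j-\lambda^i$ with $i\ne j$ is a nontrivial nonnegative combination of the edge vectors that define $N_j(R)$. After enlarging $R$, we therefore have $\hat v(s)=\lambda^js+\nu_j$ on $N_j(R)$. On that set, $v-\hat v=\psi_j-\nu_j$.

The sets $N_j(R)$ are convex and disjoint, so the line $t\mapsto ta-z$ meets them in disjoint intervals. By Lemma 1(i), these intervals contribute at most $4K\,M(a,B)$ to $|Q(z)-\hat Q(z)|$.

The rest of the line lies in the slabs $\{s:|d\cdot s|<R\}$. By (1), such a slab has probability at most $RB/|d\cdot a|$. Since $v-\hat v$ is bounded, (8) follows.

Finally, if some $\psi_j$ has a nonempty spectrum, then Lemma 1(ii) gives $M(a,B)\ge cB$ for $B\le1$. The last claim now follows from (7) and (8). □

The last statement is a counterpart of [12, Theorem 7], which shows that the shifted LP-relaxation has the best worst-case bound for simple integer recourse. We now state our main result.

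**Theorem 4** *Consider a mixed-integer recourse model satisfying (A1)–(A3).*

(i) *Let $a$ be regular. If no Gomory function has a vector $k$ with $k\cdot a=0$ in its spectrum, then $\mathcal E(a,B)\to0$ as $B\downarrow0$. Otherwise, $\inf_B\mathcal E^*(a,B)>0$.*

(ii) *For every $a$ outside a set of Hausdorff dimension at most $m-1/(m+1)$, there is $C(a)<\infty$ such that*
$$\|Q-\hat Q\|_\infty\le C(a)\,|\Delta|f\qquad\text{for all }f\in\mathcal F. \tag{9}$$
*Moreover, there is $C_0$, depending only on the model, such that for every $\delta\in(0,1)$ we can take $C(a)=C_0/\delta$ on all of $[-1,1]^m$ except a fraction $\delta$ of its volume.*

(iii) *If $q$ is rational, then (9) holds for every $a$ whose components are algebraic and linearly independent over $\mathbb Q$.*

*Proof* Part (i) combines Theorems 1(i) and 3. For regular $a$, Theorem 1(ii) and (8) give (9) with
$$C(a)=C\Big(\sum_jS(\psi_j,a)+\sum_d\frac1{|d\cdot a|}\Big).$$
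The vectors that are not regular form a set of dimension at most $m-1$. For uniform $a$ we have $\mathbb P\{1/|d\cdot a|>t\}\le C/t$. So (ii) follows from Proposition 1. In (iii), $a$ lies in no rational hyperplane through the origin. It is therefore regular, and Proposition 2 applies. □

For instance, the vector of the square roots of the first $m$ primes works for every model with rational costs.

### 4.4 Pure integer recourse models

In a pure integer model, $v(s)=v(\lceil s\rceil)$. By (5) and periodicity,
$$\psi_j(s)=\lambda^j(\lceil s\rceil-s)+\psi_j(\lceil s\rceil). \tag{10}$$
We can therefore take unit cubes as pieces. Then $a$ is regular exactly if it is transversal and has nonzero components.

**Theorem 5** *Consider a pure integer model, and let $a$ be regular.*

(i) *For $0<B\le1$, and with $\varepsilon=\varepsilon(a,B)$,*
$$\mathcal E(a,B)\le C\varepsilon\log^{m+1}(2/\varepsilon).$$
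*The constant is uniform on compact sets of regular vectors.*

(ii) *Suppose that $a$ has type $\tau$. Then, as $B\downarrow0$,*
$$\mathcal E(a,B)=\begin{cases}O(B),&\tau<1,\\ O\big(B^{1/\tau}\log^{m+1}(1/B)\big),&\tau\ge1.\end{cases}$$

(iii) *Let $p\in\mathbb N$ be any common period of the Gomory functions. If $a_i=p^{i-1}b_i$ for $i=1,\dots,m$, where the $b_i$ are nonzero integers coprime to $p$, then $\mathcal E(a,B)=O(B)$.*

*Proof* The first term in (10) has its spectrum on the coordinate axes, with coefficients $O(1/|k|)$. The second is a linear combination of periodic indicator functions of unit cubes. Their coefficients have modulus
$$\prod_i\frac{|\sin(\pi k_i/p)|}{\pi|k_i|},$$
where a factor with $k_i=0$ is read as $1/p$. Hence $|\hat\psi_j(k)|\le C/r(k)$.

For (i), apply Lemmas 3 and 4(ii) with $H=\lceil\varepsilon^{-2}\rceil$, and then (8). The last term of (8) is absorbed because $\varepsilon\ge\min\{1,B/|a_1|\}$.

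For $\tau<1$, part (ii) follows from Lemma 4(i), Theorem 1(ii) and (8). For $\tau\ge1$, the inequality $\min\{1,x\}\le x^{1/\tau}$ gives $\varepsilon\le CB^{1/\tau}$, and (i) applies.

For (iii), let $k$ be in the spectrum of some $\psi_j$. If $k$ lies on an axis, then $k\cdot a\ne0$. Otherwise, the formula above shows that no component of $k$ is a nonzero multiple of $p$. If $k_i$ is its first nonzero component, then
$$k\cdot a\equiv k_ib_ip^{i-1}\not\equiv0\pmod{p^i}.$$
The claim follows from Theorem 1(iii) and (8). □

Scaling $a$ only rescales $B$, and the rational multiples of the vectors in (iii) are dense in $\mathbb R^m$. So each pure integer model has the linear rate on a dense set of rational vectors.

### 4.5 Sharpness of the bounds

Let $p$ be prime, and let $\kappa\in\mathbb Z^m$ have at least two nonzero components and $|\kappa|<p$. Consider the pure integer model whose columns are the nonzero $n\in\{0,\dots,p\}^m$ with $\kappa\cdot n\equiv0\pmod p$, with costs $\mathbf 1\cdot n$.

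The columns include $p$ times each unit vector. Hence $\Lambda=[0,1]^m$, and the columns generate all $n\in\mathbb Z^m_+$ that satisfy the congruence. The Gomory function of the vertex $\mathbf 1$ is therefore
$$\psi(s)=\mathbf 1\cdot(\lceil s\rceil-s)+g(\kappa\cdot\lceil s\rceil),$$
where $g(x):=\min\{\mathbf 1\cdot n:n\in\mathbb Z^m_+,\ x+\kappa\cdot n\equiv0\pmod p\}$. It has period $p$.

Write $g(x)=\sum_{l=0}^{p-1}g_l\chi(lx/p)$. Since $g(0)=0<g(1)$, some $g_l$ with $l\ne0$ is nonzero. If $k\equiv l\kappa\pmod p$ and $k$ has at least two nonzero components, then integration over unit cubes gives
$$|\hat\psi(k)|=|g_l|\prod_{i:k_i\ne0}\frac{|\sin(\pi k_i/p)|}{\pi|k_i|/p}. \tag{11}$$

We call the case $p=2$, $\kappa=\mathbf 1$ the *pair model*. Its value function is $v(s)=2\lceil\frac12\sum_i\lceil s_i\rceil^+\rceil$, and all its Gomory functions have period $2$. Call $k$ *odd* if all its components are odd. For odd $k$, formula (11) reads $|\hat\psi(k)|=\frac12(2/\pi)^m/r(k)$. By Lemma 1(ii) and (7),
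$$\mathcal E^*(a,B)\ge c\sup_{k\text{ odd}}\frac1{r(k)}\min\Big\{1,\frac B{|k\cdot a|}\Big\}. \tag{12}$$
This matches Theorem 5(i), apart from the logarithm and the restriction to odd $k$.

**Theorem 6** (i) *We have $\mathcal E^*(a,B)\to0$ as $B\downarrow0$ for all models with rational $q$ if and only if the components of $a$ are linearly independent over $\mathbb Q$.*

(ii) *In the pair model, the set of $a$ for which $\mathcal E^*(a,B)/B$ is unbounded has Hausdorff dimension exactly $m-1/(m+1)$.*

(iii) *Consider the pair model with $m=2$. For every $\tau\ge1$ there is a regular $a$ of type $\tau$ such that $\limsup_{B\downarrow0}B^{-1/\tau}\mathcal E^*(a,B)>0$. For every positive function $\phi$ with $\phi(0+)=0$, there is an irrational $\alpha$ such that $a=(1,\alpha)$ satisfies $\limsup_{B\downarrow0}\mathcal E^*(a,B)/\phi(B)=\infty$.*

*Proof* (i) Sufficiency follows from Theorem 4(i). Conversely, let $\kappa\cdot a=0$ for an integer vector $\kappa\ne0$. If $\kappa$ has at least two nonzero components, take the model above with a prime $p>|\kappa|$. By (11), the spectrum of $\psi$ contains a multiple of $\kappa$. If $\kappa$ has one nonzero component, the same holds for the Gomory function $\mathbf 1\cdot(\lceil s\rceil-s)$ of simple integer recourse. In both cases, Lemma 1(ii) and (7) give $\inf_B\mathcal E^*(a,B)>0$.

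(ii) The upper bound is Theorem 4(ii). By (12), the ratio is unbounded whenever $\inf_{k\text{ odd}}r(k)|k\cdot a|=0$. Lemma 7 in the Appendix shows that these vectors form a set of dimension at least $m-1/(m+1)$.

(iii) We use standard properties of continued fractions [4]. Let $\alpha\in(1,2)$ have odd partial quotients and convergents $x_n/y_n$, and put $a=(1,\alpha)$. Modulo $2$, the pairs $(x_n,y_n)$ follow the Fibonacci recursion, so every third pair is odd. The numbers $B_n:=|y_n\alpha-x_n|$ satisfy $1/(2y_{n+1})<B_n<1/y_{n+1}$. Taking $k=(-x_n,y_n)$ in (12) gives
$$\mathcal E^*(a,B_n)\ge c\,y_n^{-2}\qquad\text{for infinitely many }n. \tag{13}$$

For the first claim, choose the partial quotients so that $y_{n+1}/y_n^{2\tau}$ stays between two positive constants. Then (13) gives $\mathcal E^*(a,B_n)\ge cB_n^{1/\tau}$ for infinitely many $n$.

To verify the type, let $k\neq0$ satisfy $|k\cdot a|<1/2$. Then $k_2\ne0$ and $r(k)\ge k_2^2/2$. Choose $n$ with $y_n\le|k_2|<y_{n+1}$. The best approximation property of convergents gives $|k\cdot a|\ge B_n\ge c\,y_n^{-2\tau}\ge c\,r(k)^{-\tau}$.

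For the second claim, choose each $y_{n+1}$ so large that $\phi(B)\le y_n^{-3}$ for all $B<1/y_{n+1}$, and use (13). □

## 5 Summary and conclusions

We extended total variation bounds for periodic functions to restrictions of piecewise affine periodic functions to lines. The bounds show that a mixed-integer recourse model satisfying (A1) and (A2) does not need a joint density to be nearly convex. For almost every direction, one widely spread random factor gives an error that is linear in the total variation of its density.

For TU models it suffices to avoid finitely many hyperplanes, and the constant is explicit. Beyond total unimodularity, integer relations among the components of the direction matter. Exact relations can prevent convergence, and near relations can slow it down arbitrarily. The directions without a linear rate form a set of dimension at most $m-1/(m+1)$, and this value is attained.

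Outside the TU case our constants are not explicit, and those for algebraic directions inherit the ineffectivity of Schmidt's theorem. Obtaining computable constants, and deciding whether the logarithm in Theorem 5 is needed, are left for future work.

## Appendix

*Proof of Lemma 1* (i) Put $g=f1_I$ and $L=\int g$. Let $u$ be a uniform pdf with $|\Delta|u\le B/2$. By (1), the function $f_0:=g/2+(1-L/2)u$ belongs to $\mathcal F$ and has $|\Delta|f_0\le B$. Since $g=2f_0-(2-L)u$, the claim follows from the definition of $M$.

(ii) Put $\theta=k\cdot a/p$, and let $\xi$ be uniform on $[0,T]$ with $T\ge2/B$. The $k$th Fourier coefficient of $s\mapsto\mathbb E[\psi(s+\xi a)]-\nu$ is $\hat\psi(k)\mathbb E[\chi(\theta\xi)]$. Hence
$$M(\psi,a,B)\ge|\hat\psi(k)|\,\frac{|\sin(\pi\theta T)|}{\pi|\theta|T},$$
where the fraction is $1$ if $\theta=0$. If $|\theta|\le B/4$, take $T=2/B$, so that the fraction is at least $2/\pi$. Otherwise, choose $T\in[2/B,6/B]$ with $|\theta|T\in\frac12+\mathbb Z$, so that it is at least $B/(6\pi|\theta|)$. □

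For the last lemma we use two facts about Hausdorff dimension.

- *Mass transference* [2]. Let $0<\beta<1$ and $\rho_n\to0$. If almost every real number lies in infinitely many of the intervals $(x_n-\rho_n^\beta,x_n+\rho_n^\beta)$, then the set of numbers in infinitely many of the intervals $(x_n-\rho_n,x_n+\rho_n)$ has dimension at least $\beta$.
- *Slicing* [9, Theorem 7.7]. If the fibres of a Borel subset of $\mathbb R^{m-1}\times\mathbb R$ over almost all points of $\mathbb R^{m-1}$ have dimension at least $\beta>0$, then the set has dimension at least $m-1+\beta$.

**Lemma 7** *The set $\{a\in\mathbb R^m:\inf_{k\text{ odd}}r(k)|k\cdot a|=0\}$ has Hausdorff dimension at least $m-1/(m+1)$.*

*Proof* Fix $\delta\in(0,1)$. We first show, by a standard transference argument [4], that for almost every $a$,
$$|k\cdot a|<|k_m|\,|k|^{-m+\delta}\qquad\text{for infinitely many odd }k. \tag{14}$$

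Choose $\theta>0$ with $m/(1+\theta)>m-\delta$. By the Borel–Cantelli lemma, almost every $a$ satisfies $|k\cdot a|\ge c|k|^{1-m-\theta}$ for all $k\ne0$. Fix such an $a$. For large $T$, the symmetric convex body
$$D_T:=\{x:|x|\le T,\ |x\cdot a|\le T^{1-m}\}$$
has volume at least $c$. Its first successive minimum with respect to $\mathbb Z^m$ satisfies $\mu_1T^{1-m}\ge c(\mu_1T)^{1-m-\theta}$, so $\mu_1\ge cT^{-\theta/m}$. Minkowski's second theorem, $\mu_1\cdots\mu_m\operatorname{vol}D_T\le2^m$, then gives $m\mu_m\le L:=CT^\theta$.

The body $\mu_mD_T$ contains $m$ linearly independent integer vectors. Given $x\in\mathbb R^m$, expand $x-\mathbf 1$ in these vectors and round the coefficients to even integers. This produces an odd $k\in x+LD_T$. Choose $x$ with $x\cdot a=0$, $x_m=2LT$ and $|x|\le CLT$, which is possible because $a_1\ne0$. Then
$$LT\le k_m\le|k|\le CLT,\qquad|k\cdot a|\le LT^{1-m}.$$
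Hence $|k\cdot a|/k_m\le T^{-m}\le C|k|^{-m/(1+\theta)}$. Letting $T\to\infty$ proves (14).

For odd $k$, put $x_k=-(k_1a_1+\dots+k_{m-1}a_{m-1})/k_m$. By (14) and Fubini's theorem, for almost every $(a_1,\dots,a_{m-1})$, almost every $a_m$ satisfies $|a_m-x_k|<|k|^{-m+\delta}$ for infinitely many odd $k$.

By mass transference and slicing, the set of $a$ with $|a_m-x_k|<|k|^{-m-1-\delta}$ for infinitely many odd $k$ has dimension at least
$$m-1+\frac{m-\delta}{m+1+\delta}.$$
For these $a$ and $k$ we have $r(k)|k\cdot a|\le|k|^{-\delta}$. Letting $\delta\downarrow0$ completes the proof. □
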